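# A Path-Length Proof of the Smallest-Eigenvalue Bound on Finite-Width Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Sunada, Yamasaki and Maki (2026) select the width of a network using a bound on its test error of order $\mu^{-2}$, where $\mu$ is the smallest eigenvalue of the Neural Tangent Kernel (NTK) at initialization. We prove this bound in a few lines by estimating how far the parameters travel during training. The proof involves no kernel regressor and no infinite-width limit. A second short step replaces $\mu^{-2}$ by $\mu^{-1}$, which is the optimal order. We also give short treatments of the two theorems from which the bound was originally derived. One of them, a comparison between finite and infinite width, is false as printed, and we prove a corrected version.

## 1 Introduction

A bound on test error that can be evaluated at initialization offers a way to size a network before training it. Sunada et al. (2026), henceforth SYM, base such a method on the following result. Throughout, the prefix S marks their numbering. Their Theorem S3.8 states that a network of width $m$, trained by gradient flow in the lazy regime, has test error

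$$E_g^{(m)}\le \frac{C_4}{\mu^2}+C_5\frac{\phi(m)}{\mu^2},\qquad \mu:=\mu_{\min}\big(K_m^{(0)}\big). \tag{1}$$

Here $\phi(m)$ measures the drift of the kernel, and $C_4,C_5$ do not depend on $m$.

Their derivation begins with a replica formula for the risk of kernel regression. It then connects the network to the infinite-width regressor through three intermediate predictors, using Duhamel's principle, Grönwall's inequality and two resolvent estimates. Its final step takes for granted that the test errors are uniformly bounded.

We compare the trained network only with its own initialization. A prediction can move only as far as the parameters allow, and the motion of the parameters is paid for by a decrease in training loss. This gives the following results.

1. **Main bound:** We prove (1) by applying Cauchy–Schwarz twice. Of the five assumptions of Theorem S3.8, only the bound on the kernel diagonal is needed. We also make explicit a bound on the initial errors, which SYM use tacitly and without which (1) is false.
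2. **Optimal order:** The same path-length argument gives a bound of order $\mu^{-1}$, whose constants involve no lower bound on any eigenvalue.
3. **Intermediate theorems:** Our proof of (1) needs neither Theorem S3.2 nor Theorem S3.7. We nevertheless reprove the first, give a counterexample to the second, and derive a corrected form of it from one identity.

## 2 Relation to Prior Works

**Length of gradient trajectories.** Both length estimates that we use are known, and we reprove them in full. The finite-time estimate is Proposition 3.1 of Boix-Adserà & Littwin (2023), who trace it to Chizat et al. (2019). The time-uniform estimate is the classical argument of Łojasiewicz (1963) under the condition of Polyak (1963). It was developed for overparameterized least squares by Oymak & Soltanolkotabi (2019); see also Gupta et al. (2021).

**From optimization to generalization.** The closest earlier approach is that of Liu, Yang, Hayou & Li (2022), who turn a path-length estimate into a generalization bound through Rademacher complexity. SYM mention another possible route, through the stability analysis of Lei & Ying (2021). These methods give information about decay in the sample size. Inequality (1) asserts no such decay, so a pointwise estimate can replace the statistical step.

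**Networks and kernel regression.** Lee et al. (2019) and Arora et al. (2019, Lemma F.1) compare a network with a kernel model by following two trajectories. The latter control kernel values at the test point, as our correction of Theorem S3.7 does. We follow one trajectory and subtract its kernel interpolant. This difference is conserved when the kernel is constant, as the formulas of Lee et al. show. Litman & Guo (2026) study more general linear maps from training displacement to test displacement. Our estimate of the interpolation weights is the standard power-function computation (Wendland, 2005).

**Summary of differences from related works**

- The only earlier derivation of (1) that we know is that of SYM. Ours removes the risk formula of Canatar et al. (2021), every intermediate predictor, and the assumption that trained networks have bounded error.
- Compared with the routes through complexity or stability, ours needs no concentration inequality, hypothesis class or resampling.
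- The contribution is the reduction of (1) to elementary length estimates, together with the correction of Theorem S3.7.

## 3 Theoretical Analysis

### 3.1 Problem Setup

**Data.** Fix inputs $X=(x_1,\dots,x_n)$ and labels $y_i=f^*(x_i)+\epsilon_i$, where the noise variables are independent and centered, with variance $\sigma^2$. The norm $\|\cdot\|_{L^2}$ is taken under the law of a test input, and $f^*\in L^2$. Unmarked norms are Euclidean or operator norms. For a function $g$, write $g(X)=(g(x_i))_{i\le n}$. Statements are conditional on the data and the initialization unless an expectation is shown.

**Finite-width network.** Write $f_t=f_m(\cdot\,;\theta(t))$, $r(t)=f_t(X)-y$ and $\mathcal L=\|r\|^2/(2n)$. On $[0,T]$ the parameters follow

$$\dot\theta=-\eta\nabla_\theta\mathcal L=-\frac\eta n\sum_{i=1}^n r_i\,\nabla_\theta f_t(x_i). \tag{2}$$

As in SYM, the chain rule holds along the flow. That is, $\theta(t)$ and $f_t(x)$ are absolutely continuous in $t$, and $\partial_tf_t(x)=\nabla_\theta f_t(x)^\top\dot\theta$ almost everywhere. This is automatic for $C^1$ models.

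The empirical NTK is $K_m^{(t)}(x,x')=\nabla_\theta f_t(x)^\top\nabla_\theta f_t(x')$. A kernel written without arguments denotes its Gram matrix on $X$. Set

$$E_g^{(m)}=\|f_T-f^*\|_{L^2}^2,\qquad E_0=\|f_0-f^*\|_{L^2}^2,\qquad \mathcal L_0=\mathcal L(\theta(0)),$$

$$\mu=\mu_{\min}\big(K_m^{(0)}\big),\qquad \lambda=\inf_{t\in[0,T]}\mu_{\min}\big(K_m^{(t)}\big).$$

We take $\mu>0$, since otherwise (1) says nothing.

**Kernel ridgeless regression.** Let $K_\infty$ be the infinite-width NTK and $\nu=\mu_{\min}(K_\infty)$. When $\nu>0$, put

$$a(x)=K_\infty^{-1}K_\infty(X,x),\qquad \hat f(x)=a(x)^\top y,\qquad E_g^{(\infty)}=\|\hat f-f^*\|_{L^2}^2 .$$

### 3.2 Main Results

We state the results in the order of their counterparts in SYM. The main one is Theorem 3.5, and its proof uses neither of the other two.

**Assumption 3.1** (Bounded diagonal). There is a constant $\kappa$, independent of $m$, such that $K_m^{(t)}(x,x)\le\kappa$ and $K_\infty(x,x)\le\kappa$ for all inputs $x$ and all $t\in[0,T]$.

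This is Assumption S3.4, whose bounds SYM likewise absorb into width-independent constants. The smallest eigenvalue of a symmetric matrix is at most any diagonal entry, so

$$\mu\le\kappa,\qquad \nu\le\kappa. \tag{3}$$

**Infinite-width case.**

**Theorem 3.2** (Ridgeless regression). *Under Assumption 3.1, if $\nu>0$, then*

$$\mathbb E_\epsilon E_g^{(\infty)}\le\frac\kappa\nu\Big[\big(\|f^*\|_{L^2}+\|f^*(X)\|\big)^2+\sigma^2\Big].$$

*If $f^*$ lies in the reproducing kernel Hilbert space $\mathcal H$ of $K_\infty$, then also $\mathbb E_\epsilon E_g^{(\infty)}\le\kappa\|f^*\|_{\mathcal H}^2+\sigma^2\kappa/\nu$.*

By (3), either estimate gives the bound $C_1\nu^{-2}+C_2\sigma^2n\nu^{-2}$ of Theorem S3.2, with constants independent of $\nu$ and the width. In the second case they are also independent of $n$. No assumption about the interpolation peak is needed.

**Finite-width case.**

**Assumption 3.3** (Bounded initial errors). There is a constant $B$, independent of $m$, such that $E_0\le B$ and $\mathcal L_0\le B$.

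SYM do not list this condition, but they rely on it. Their Equation 36 treats $\|r(0)\|$ as a constant, and their Appendix A.3 assumes uniformly bounded test errors even after training. Example 2 below shows that the condition cannot be dropped.

For the comparison with infinite width, let $\widetilde K[x]$ be the Gram matrix of a kernel $K$ on $(x_1,\dots,x_n,x)$, and define

$$\Delta=\sup_{x,\;t\le T}\big\|\widetilde K_m^{(t)}[x]-\widetilde K_\infty[x]\big\|,\qquad 
\xi(x)=f_0(x)-a(x)^\top f_0(X)+a(x)^\top r(T).$$

**Theorem 3.4** (Corrected comparison). *Let Assumptions 3.1 and 3.3 hold, and suppose $\lambda,\nu\ge\rho\mu$ for a constant $\rho>0$. Then*

$$\big|E_g^{(m)}-E_g^{(\infty)}\big|\le C_3\frac{\Delta}{\mu^2}+M\frac{\|\xi\|_{L^2}}{\sqrt\mu}, \tag{4}$$

*where $C_3$ and $M$ are independent of $m$ and $T$. If $f_0=0$, then $\|\xi\|_{L^2}\le\sqrt{\kappa/\nu}\,\|y\|\,e^{-\eta\lambda T/n}$.*

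Assumption S3.3 says that $\lambda\ge c_{\rm pos}$ and $\nu\ge c_\infty$, so by (3) it supplies $\rho=\min\{c_{\rm pos},c_\infty\}/\kappa$.

Theorem S3.7 asserts a bound of the form (4) on $E_g^{(m)}-E_g^{(\infty)}$, with three differences. It has no $\xi$ term, it measures kernel differences on $X$ alone, and its $C_3$ is independent of $n$. Section 3.4 shows that, for a given dataset, each of our three changes is necessary.

**Theorem 3.5** (Main bound). *Let Assumptions 3.1 and 3.3 hold.*

*(a) Inequality (1) holds with $C_4=2\kappa^2B(1+\kappa\eta T)$ and any $C_5\ge0$.*

*(b) If $\sup_{t\le T}\|K_m^{(t)}-K_m^{(0)}\|\le C_{\rm drift}\,\phi(m)$, as in Assumption S3.6, then*

$$E_g^{(m)}\le 2B+2\kappa B\,\frac{2n+\eta T\,C_{\rm drift}\,\phi(m)}{\mu}. \tag{5}$$

*(c) If $\lambda>0$, then $E_g^{(m)}\le 2B+4\kappa Bn/\lambda$.*

Part (a) is Theorem S3.8, with constants free of both $m$ and $n$. They depend on $T$, as those of SYM do through their Equation 37.

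The other two parts are refinements. By (3), part (b) gives (1) with
$$C_4=2\kappa^2B(1+2n),\qquad C_5=2\kappa^2B\eta TC_{\rm drift},$$
so that $T$ enters only the term that vanishes with width. Under Assumption S3.3, part (c) gives (1) with $C_4=2\kappa^2B(1+2\kappa n/c_{\rm pos})$ and $C_5=0$. This removes $T$ altogether and covers training times that grow with $m$.

### 3.3 Proof of the Main Bound

Let $\ell=\int_0^T\|\dot\theta\|\,dt$ be the length of the parameter path.

**Part (a).** By Cauchy–Schwarz, $|\partial_tf_t(x)|\le\sqrt\kappa\,\|\dot\theta\|$. Hence $|f_T(x)-f_0(x)|\le\sqrt\kappa\,\ell$ for every $x$, and

$$E_g^{(m)}\le2E_0+2\kappa\ell^2. \tag{6}$$

By (2), $\|\dot\theta\|^2=-\eta\dot{\mathcal L}$. Cauchy–Schwarz in time then gives

$$\ell^2\le T\int_0^T\|\dot\theta\|^2dt\le\eta T\mathcal L_0. \tag{7}$$

Since $\mu\le\kappa$, we conclude that $\mu^2E_g^{(m)}\le2\kappa^2B(1+\kappa\eta T)$. ∎

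**Parts (b) and (c).** By (2), we also have $\|\dot\theta\|^2=(\eta/n)^2\,r^\top K_m^{(t)}r\ge2\eta^2\lambda\mathcal L/n$. If $\lambda>0$, then as long as $\mathcal L>0$,

$$\|\dot\theta\|=\frac{-\eta\dot{\mathcal L}}{\|\dot\theta\|}\le-\sqrt{\frac{2n}\lambda}\;\frac{d}{dt}\sqrt{\mathcal L}.$$

The flow stops if $\mathcal L$ reaches zero. Integration therefore gives

$$\lambda\ell^2\le2n\mathcal L_0, \tag{8}$$

which is also true when $\lambda=0$. With (6), this proves (c).

For (b), every unit vector $u$ satisfies $u^\top K_m^{(t)}u\ge\mu-C_{\rm drift}\phi(m)$, so $\mu\le\lambda+C_{\rm drift}\phi(m)$. Multiplying by $\ell^2$ and using (7) and (8), we obtain

$$\mu\ell^2\le\big(2n+\eta TC_{\rm drift}\phi(m)\big)\mathcal L_0 .$$

Substitution into (6) proves (5). ∎

**Note on averaging.** Estimates (6) and (7) are linear in $E_0$ and $\mathcal L_0$, and (3) holds for every realization. Part (a) therefore also holds for the test error averaged over the noise, the sample or the initialization. In that case only the corresponding means of $E_0$ and $\mathcal L_0$ need to be at most $B$. In particular, Gaussian label noise is covered.

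### 3.4 Verification on Solvable Examples

**Example 1: Theorem S3.7 fails as printed.** Take $n=\eta=1$ and $\sigma=0$, with a single possible input $x=1$ and target $f^*(1)=1$. Train both layers of

$$f_m(x)=\frac1{\sqrt m}\sum_{j=1}^m b_j\,\mathrm{ReLU}(w_jx),\qquad b_j(0)=0,\quad w_j(0)=1.$$

All neurons share the same values $(b,w)$. With $F=f_t(1)=\sqrt m\,bw$, the flow is

$$\dot b=(1-F)w/\sqrt m,\qquad \dot w=(1-F)b/\sqrt m.$$

It conserves $w^2-b^2=1$, so $w\ge1$ and

$$K_m^{(t)}=b^2+w^2=\sqrt{1+4F^2/m},\qquad \dot F=K_m^{(t)}(1-F).$$

Thus $0\le F<1$ and $1\le K_m^{(t)}\le1+2/m\le3$, while $K_m^{(0)}=K_\infty=1$. Assumptions S3.3–S3.6 all hold, and $E_g^{(\infty)}=0$. Theorem S3.7 would give

$$E_g^{(m)}\le C_3\Big(\sup_{t\le T}\|K_m^{(t)}-K_m^{(0)}\|+\|K_m^{(T)}-K_m^{(0)}\|+\|K_m^{(0)}-K_\infty\|\Big)\le\frac{4C_3}m .$$

However, $E_g^{(m)}=(1-F(T))^2\ge e^{-6T}$ for every $m$. For any fixed $T$, this is a contradiction once $m$ is large. The missing quantity is the final training residual, which appears in SYM's Equation 38 and is dropped in their Equation 39.

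**Example 2: sharpness and necessity.** Let the test law put mass $1/(2n)$ on each of $n$ distinct training inputs, and mass $1/2$ on one further input $z$. Take $f^*(x_i)=1$, $f^*(z)=0$ and $\sigma=0$. For constants $\mu\in(0,1]$, $h$ and $s$, train

$$f(x_i;\theta)=\sqrt\mu\,\theta_i,\qquad f(z;\theta)=h+\frac s{\sqrt n}\sum_{i=1}^n\theta_i,\qquad\theta(0)=0 .$$

Let $K_\infty$ be the tangent kernel for $s=1$. Every training Gram matrix equals $\mu I$, and solving the flow gives

$$f_T(z)=h+s\sqrt{n/\mu}\,\big(1-e^{-\eta\mu T/n}\big),\qquad \hat f(z)=\sqrt{n/\mu}.$$

- **The order in (5) is optimal.** Take $h=0$ and $s=1$. Then $\kappa=1$, $B=1/2$ and there is no drift. The right side of (5) is $1+2n/\mu$, and $E_g^{(m)}\to n/(2\mu)$ as $T\to\infty$.
- **Assumption 3.3 cannot be dropped.** Take $h=m$ and $s=1$. No kernel depends on $m$, yet $E_g^{(m)}\ge m^2/2$.
- **The comparison needs the test input, and its constant must depend on $n$.** Take $h=0$, $\mu=1$ and $s=1+m^{-1/2}$, and let $T\to\infty$. Then $\xi\to0$ and the training Gram matrices coincide, but $E_g^{(m)}-E_g^{(\infty)}\to n(s^2-1)/2\ge n/\sqrt m$. Moreover, $\Delta\le(s-1)+(s^2-1)\le4/\sqrt m$, so (4) requires $C_3\ge n/4$.

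## 4 Consequences for the Cardinal Width

SYM call the width at which test error stops improving the *cardinal width*, and they estimate it by the width at which $\mu$ levels off. For a fixed dataset and training time, the right side of (5) depends on the width only through $\mu$ and $\phi(m)$. It therefore levels off once $\mu$ does and the drift is small.

**Note 1: The exponent.** Under Assumptions S3.3 and S3.4 we have $c_{\rm pos}\le\mu\le\kappa$. With unspecified constants, (1) is then equivalent to boundedness of the test error uniformly in $m$, which explains why part (a) is so short. The exponent becomes meaningful in (5), whose constants do not involve $c_{\rm pos}$. SYM observe a dependence near $\mu^{-1/2}$ in experiments. Example 2 shows that the worst case is $\mu^{-1}$.

**Note 2: Feature learning.** Parts (a) and (c) do not require a small kernel drift. In particular, the order $\mu^{-1}$ persists under feature learning, provided that the diagonal stays bounded and the smallest eigenvalue stays above a fixed fraction of its initial value.

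## 5 Conclusion and Limitations

The smallest-eigenvalue bound of SYM follows from the length of the training path, and the same argument yields its optimal order. Their comparison between finite and infinite width is not needed for the bound, and holds after the corrections in (4).

Like the original results, ours concern gradient flow with squared loss and take the kernel hypotheses as given. The bounds do not decay with $n$. They are also upper bounds only, so they do not show that the test error itself levels off at the same width as $\mu$.

## Appendix A: Formal Proofs of the Remaining Theorems

Theorem 3.5 was proved completely in Section 3.3. Here we prove Theorems 3.2 and 3.4.

### A.1 The Interpolation Weights

Fix $x$. Write $a=a(x)$ and $v=(-a,1)\in\mathbb R^{n+1}$. By the definition of $a$, the first $n$ coordinates of $\widetilde K_\infty[x]\,v$ vanish. Positive semidefiniteness gives

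$$0\le v^\top\widetilde K_\infty[x]\,v=K_\infty(x,x)-a^\top K_\infty a\le\kappa-\nu\|a\|^2. \tag{9}$$

Together with (3), this yields

$$\|a\|^2\le\kappa/\nu,\qquad\|v\|^2\le2\kappa/\nu. \tag{10}$$

### A.2 Proof of Theorem 3.2 (Infinite Width)

Since $\hat f(x)=a^\top f^*(X)+a^\top\epsilon$,

$$\mathbb E_\epsilon\big(\hat f(x)-f^*(x)\big)^2=\big(f^*(x)-a^\top f^*(X)\big)^2+\sigma^2\|a\|^2 .$$

Integrate over $x$. The first claim follows from (10), the triangle inequality in $L^2$, and $1\le\kappa/\nu$.

If $f^*\in\mathcal H$, then $f^*(x)-a^\top f^*(X)$ is the inner product of $f^*$ with $K_\infty(\cdot,x)-\sum_ia_iK_\infty(\cdot,x_i)$. The latter function has squared norm $v^\top\widetilde K_\infty[x]v\le\kappa$ by (9). This proves the second claim. ∎

### A.3 Proof of Theorem 3.4 (From Infinite to Finite Width)

Fix $x$, and put $q(t)=f_t(x)-a^\top f_t(X)$ and $\tilde r=(r,0)\in\mathbb R^{n+1}$. By (2), $\dot q=-\frac\eta n\,v^\top\widetilde K_m^{(t)}[x]\,\tilde r$. By Section A.1, $v^\top\widetilde K_\infty[x]\,\tilde r=0$. Since $f_T(x)-\hat f(x)=q(T)+a^\top r(T)$, we obtain the identity

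$$f_T(x)-\hat f(x)=\xi(x)-\frac\eta n\int_0^Tv^\top\big(\widetilde K_m^{(t)}[x]-\widetilde K_\infty[x]\big)\,\tilde r(t)\,dt. \tag{11}$$

Next, $\frac d{dt}\|r\|^2=-\frac{2\eta}nr^\top K_m^{(t)}r\le-\frac{2\eta\lambda}n\|r\|^2$, so $\|r(t)\|\le\|r(0)\|e^{-\eta\lambda t/n}$. With (10), this gives the stated bound on $\xi$ when $f_0=0$. In general it gives $\frac\eta n\int_0^T\|r\|\,dt\le\sqrt{2nB}/\lambda$. Hence (10) and (11) imply

$$\|f_T-\hat f\|_{L^2}\le\|\xi\|_{L^2}+\frac{2\sqrt{\kappa nB}}{(\rho\mu)^{3/2}}\,\Delta. \tag{12}$$

By Theorem 3.5(c), (10) and (3),

$$\sqrt{E_g^{(m)}}+\sqrt{E_g^{(\infty)}}\le\frac M{\sqrt\mu},\qquad M:=\sqrt{2\kappa B\Big(1+\frac{2n}\rho\Big)}+\sqrt\kappa\Big(\|f^*\|_{L^2}+\frac{\|y\|}{\sqrt\rho}\Big). \tag{13}$$

The two square roots on the left of (13) differ by at most $\|f_T-\hat f\|_{L^2}$. Multiplying (12) by (13) therefore proves (4), with $C_3=2M\sqrt{\kappa nB}\,\rho^{-3/2}$. ∎
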